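\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\newcommand{\cI}{\mathcal I}
\newcommand{\tO}{\tilde O}

\title{On the number of judges needed for valid uncertainty estimates in the Mallows-Binomial model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mallows-Binomial distribution models the rankings and ratings that $I$ judges assign to $J$ objects. Its bootstrap intervals have been justified for fixed $J$, but objects often outnumber judges. We show that the bootstrap for the consensus strength $\theta$ is valid when $(\log J)/I$ is below an explicit threshold, and that its coverage tends to zero above it. The bootstrap needs more than twice as many judges as asymptotic normality does, and it can fail even when the consensus ranking is exactly recoverable. We then show that for Bayesian inference, two judges are enough. For any $I\ge2$ with $IJ\to\infty$, the posterior of $\theta$ satisfies a Bernstein--von Mises theorem and its median is efficient. Credible sets for the consensus ranking, computed from the rankings, also have asymptotically exact coverage.
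\end{abstract}

\section{Introduction}

Review panels often both rank and rate a collection of proposals. The Mallows-Binomial model (Pearce \& Erosheva, 2022a) joins a Mallows ranking distribution (Mallows, 1957) to Binomial rating distributions. Its parameters are a vector $p$ of object qualities, whose order is the consensus ranking, and a consensus strength $\theta$.

Pearce and Erosheva (2022b) studied the nonparametric bootstrap (Efron, 1979) for the maximum likelihood estimator (MLE) in this model. They fix the number of objects $J$, let the number of judges $I$ grow, and argue that the bootstrap is valid because the MLE is asymptotically normal. They close by suggesting that Bayesian estimation might remove the need for a bootstrap. This leaves two questions for a small panel that assesses many objects. How many judges does the bootstrap need? Does the posterior distribution need fewer?

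The difficulty is that the consensus ranking acts as a growing nuisance parameter, as in Neyman and Scott (1948). When it is known, a single long ranking determines $\theta$ accurately (Mukherjee, 2016; Busa-Fekete et al., 2019). When it is unknown, the guarantees of Busa-Fekete et al.\ require recovering it first, which takes order $\log J$ judges (Caragiannis et al., 2016). For fixed $J$, Tang (2019) showed that the MLE of $\theta$ is biased upward and found the error exponent of the estimated ranking, and Alimohammadi and Asgari (2025) proved asymptotic normality in a related model. Bayesian Mallows models are widely used (Vitelli et al., 2018), but we know of no published coverage or efficiency theory for them with few judges and many objects.

In this paper, we answer both questions for the consensus strength, and the second for the consensus ranking as well.
\begin{enumerate}
\item The bootstrap for $\theta$ has a sharp threshold at $I\approx(\log J)/(2C^*)$, where $C^*$ is an explicit error exponent for Poisson-weighted votes. Asymptotic normality of the MLE holds with fewer than half as many judges (Theorem 1).
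\item For every $I\ge2$, the posterior of $\theta$ is asymptotically normal, correctly calibrated and efficient (Theorem 2). No condition relates $I$ to $J$, or restricts the gaps between qualities.
\item In the same generality, the posterior given the rankings yields valid confidence sets for the whole consensus ranking, for the best $k$ objects, and for each object's rank (Theorem 3).
\end{enumerate}

Other asymptotically normal estimators are known to defeat the bootstrap (Abadie \& Imbens, 2008; Lin \& Han, 2024). Newton (1996) studied large deviations of the bootstrap for discrete parameters, and Hall and Miller (2009) studied bootstrapped ranks. Our posterior analysis is an instance of local asymptotic normality under loss of information (Le Cam \& Yang, 1988). It adapts two existing ideas. One is to split Mallows permutations at cut points (Basu \& Bhatnagar, 2017; Pitman \& Tang, 2019). The other is to exchange independent copies of a random field on the regions where they disagree (van den Berg, 1993; Sheffield, 2005). We apply both to the posterior distribution.

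Section 2 fixes notation and bounds the influence of the ratings. Section 3 treats the bootstrap, Section 4 treats the posterior, and Section 5 discusses what remains open.

\section{Preliminaries}

\subsection{Notation}

There are $I\ge2$ judges and $J\ge2$ objects. Judge $i$ provides a complete ranking $\Pi_i$ and ratings $X_{ij}\in\{0,\dots,M\}$. We write $\pi(j)$ for the position of object $j$ in a ranking $\pi$, and $d$ for the Kendall distance.

Fix $M$, an interval $[a,b]\subset(0,1)$, and an interval $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ with the true $\theta_0$ in its interior. The true quality vector $p_0\in[a,b]^J$ has distinct coordinates. It is otherwise arbitrary and may change with $(I,J)$. We label the objects so that its order $\pi_0$ is the identity. An \emph{inversion} of $\pi$ is a pair $j<k$ with $\pi(k)<\pi(j)$, its \emph{gap} is $k-j$, and $\inv(\pi)=d(\pi,\pi_0)$ counts inversions.

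Limits are taken along any sequence with $IJ\to\infty$. By passing to subsequences, we may assume in all proofs that
\[
(\log J)/I\to\lambda\in[0,\infty].
\]
If $\lambda<\infty$, then $I\to\infty$. If $\lambda>0$, then $J\to\infty$ and $I=O(\log J)$. The letters $K$ and $\gamma$ denote positive constants that depend only on $M,a,b,\Theta,\theta_0$ and may change between appearances. We write $\tO(x)$ for a quantity bounded in absolute value by $x$ times a fixed power of $\log J$.

\subsection{Mallows-Binomial}

In the Mallows-Binomial$(p,\theta)$ model, all observations are independent, $X_{ij}\sim\text{Binomial}(M,p_j)$, and $\Pi_i$ has mass function $e^{-\theta d(\cdot,\pi)}/\psi(\theta)$. Here $\pi$ is the order of $p$ and $\psi(\theta)=\prod_{j=1}^J(1-e^{-j\theta})/(1-e^{-\theta})$.

We describe $p$ by $\pi$ and its sorted values $q\in Q=\{a\le q_1\le\dots\le q_J\le b\}$. Let $\eta_r=\logit q_r$, with indices outside $\{1,\dots,J\}$ moved to the nearest endpoint, and let $\Lambda=\logit b-\logit a$. Put $y_j=\sum_iX_{ij}$ and $S(\pi)=\sum_id(\Pi_i,\pi)$. For $j<k$, the \emph{margin} $w_{jk}$ is the number of judges who place $j$ ahead of $k$, minus the number who do not. Up to terms free of $(\theta,\pi)$, the log-likelihood is
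\begin{equation}\label{lik}
-\theta S(\pi_0)-I\log\psi(\theta)-\theta H(\pi)+R_q(\pi),
\end{equation}
where
\[
H(\pi)=S(\pi)-S(\pi_0)=\sum_{\text{inversions of }\pi}w_{jk},\qquad R_q(\pi)=\sum_jy_j(\eta_{\pi(j)}-\eta_j).
\]
The MLE $(\hat\theta,\hat\pi,\hat q)$ is any maximizer of the likelihood over $\Theta$, all rankings, and $Q$.

We use three standard facts (Mallows, 1957; Fligner \& Verducci, 1986). Let $\zeta(x)=x/(e^{\theta x}-1)$.

\medskip\noindent\textbf{(F1)} A ranking is determined by its order on $\{1,\dots,m\}$, its order on $\{m+1,\dots,J\}$, and a shuffle of the two. The inversions of the three parts add. Hence the restrictions of $\Pi_i$ to disjoint intervals of objects are independent Mallows rankings. The number of shuffles with $n$ inversions is at most the number of partitions of $n$, whose generating function $\prod_{r\ge1}(1-x^r)^{-1}$ is finite for $0\le x<1$.

\medskip\noindent\textbf{(F2)} The distance $d(\Pi_i,\pi_0)$ is a sum of $J$ independent truncated geometric variables. Its mean is $\kappa(\theta)=-\psi'(\theta)/\psi(\theta)=\sum_j\{\zeta(1)-\zeta(j)\}$. Uniformly on $\Theta$, its variance $\sigma_\theta^2=-\kappa'(\theta)$ lies between $\gamma J$ and $KJ$, and its third and fourth cumulants are $O(J)$. We set
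\[
s^2=I\sigma^2_{\theta_0},\qquad Y(\pi)=\{I\kappa(\theta_0)-S(\pi)\}/s .
\]
Thus $s^2$ is the Fisher information when $\pi_0$ is known, and $Y(\pi_0)\overset{d}{\to}N(0,1)$.

\medskip\noindent\textbf{(F3)} A judge inverts a given pair of gap $g$ with probability $u_g=\zeta(g)-\zeta(g+1)$. Since $\zeta$ is convex, $u_g\le u_1=1/(1+e^\theta)$. Also $u_g\le Ke^{-\gamma g}$. Finally $\partial_\theta u_g<0$, because $-\partial_\theta\zeta(x)=x^2/\{4\sinh^2(\theta x/2)\}$ decreases in $x$.

\medskip
Let $\delta=\frac12\tanh(\theta_0/2)$ and $C=\log\cosh(\theta_0/2)$. For a pair of gap $g$, the Hoeffding, union and Chernoff bounds give
\begin{equation}\label{margin}
\begin{split}
P(w_{jk}<\delta I)&\le\min\{e^{-\delta^2I/2},Iu_g\},\\
P(w_{jk}\le0)&\le\{4u_g(1-u_g)\}^{I/2}\le Ke^{-IC}\sqrt{u_g}.
\end{split}
\end{equation}

\subsection{Influence of the Ratings}

A bootstrap sample gives judge $i$ a weight $W_i$, where $(W_1,\dots,W_I)$ is Multinomial$(I;1/I,\dots,1/I)$. We mark the resulting quantities with a star. The next two lemmas hold for both the original and the bootstrap sample. For the latter, probabilities refer to the data and weights jointly.

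\begin{lemma}\label{ratings}
Let $n_r$ be the number of objects among the first $r$ of $\pi$ but not among the first $r$ of $\tau$. Then $n_r^2\le d(\pi,\tau)$, and
\[
|R_q(\pi)-R_q(\tau)|\le IM\sum_rn_r(\eta_{r+1}-\eta_r)\le IM\Lambda\sqrt{d(\pi,\tau)}.
\]
\end{lemma}
\begin{proof}
Each of these $n_r$ objects forms a discordant pair with each of the $n_r$ objects that replace them in $\tau$. Next, write $\eta_{\pi(j)}=\eta_J-\sum_{r=\pi(j)}^{J-1}(\eta_{r+1}-\eta_r)$. The coefficient of $\eta_{r+1}-\eta_r$ in $R_q(\pi)-R_q(\tau)$ is then a difference of two sums, each of $n_r$ numbers in $[0,IM]$.
\end{proof}

\begin{lemma}\label{easy}
If $\lambda=0$, then with probability tending to one,
\[
-\theta H(\pi)+R_q(\pi)\le-\gamma I\inv(\pi)\quad\text{for all }\theta\in\Theta,\ q\in Q\text{ and }\pi.
\]
\end{lemma}
\begin{proof}
Let $\epsilon=\theta_-\delta/(4M\Lambda)$. By Hoeffding's inequality, applied twice for the bootstrap sample, all $w_{jk}\ge\delta I$ and all $|y_j/(IM)-p_{0j}|\le\epsilon$, except with probability $KJ^2e^{-\gamma I}\to0$. Build $\pi$ from $\pi_0$ by $\inv(\pi)$ adjacent swaps, each creating one inversion $j<k$. Such a swap adds at least $\delta I$ to $H$. It adds $(y_j-y_k)(\eta_{r+1}-\eta_r)\le2\epsilon IM\Lambda=\theta_-\delta I/2$ to $R_q$.
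\end{proof}

\section{Asymptotic Bootstrap Validity}

We now locate the point at which the bootstrap fails. With $W\sim\text{Poisson}(1)$, define
\[
C^*=C-\min_{t\in\mathbb R}E\log\cosh(\theta_0/2-tW).
\]
The percentile interval runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\theta^*$ given the data, for a fixed $\alpha\in(0,1)$.

\begin{theorem}
For every $\theta_0$, we have $0<2C^*<C$. Suppose $(\log J)/I\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\lambda<2C^*$, the conditional law of $s(\hat\theta^*-\hat\theta)$ converges in probability to $N(0,1)$, and the coverage of the percentile interval tends to $1-\alpha$.
\item[(ii)] If $\lambda>2C^*$, then $s(\hat\theta^*-\theta_0)\overset{p}{\to}\infty$, and the coverage tends to $0$.
\item[(iii)] If $\lambda<2C$, then $s(\hat\theta-\theta_0)\overset{d}{\to}N(0,1)$. If $\lambda>2C$, then $s(\hat\theta-\theta_0)\overset{p}{\to}\infty$.
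\item[(iv)] If $\lambda<C$, every pairwise majority agrees with $\pi_0$ with probability tending to one.
\end{enumerate}
\end{theorem}

In the nonempty range $2C^*<\lambda<C$, the consensus ranking can therefore be read off without error, and $\hat\theta$ has the same normal limit as when that ranking is known. Yet the bootstrap interval misses $\theta_0$ with probability tending to one. We prove the theorem in three steps.

\subsection{Overfitting of the Consensus Ranking}

The bias of $\hat\theta$ comes from $G=S(\pi_0)-S(\hat\pi)=-H(\hat\pi)$. We compare $G$ with
\[
N=\sum_{j<k}(1-w_{jk})^+\qquad\text{and}\qquad N_1=\sum_{j\text{ odd}}(-w_{j,j+1})^+ .
\]

\begin{lemma}\label{gain}
In the original sample and in every bootstrap sample,
\[
N_1-KI(\sqrt N+I)\le G\le N.
\]
\end{lemma}
\begin{proof}
Since $w\ge1-(1-w)^+$, we have $H(\pi)\ge\inv(\pi)-N$, which gives $G\le N$. By the optimality of $\hat\pi$ and Lemma \ref{ratings}, every ranking $\tau$ satisfies
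\[
H(\hat\pi)\le H(\tau)+KI\big(\sqrt{\inv(\hat\pi)}+\sqrt{\inv(\tau)}\big).
\]
Taking $\tau=\pi_0$ shows that $\sqrt{\inv(\hat\pi)}\le\sqrt N+KI$. Now let $\tau$ swap $j$ and $j+1$ for each odd $j$ with $w_{j,j+1}<0$. Then $H(\tau)=-N_1$ and $\inv(\tau)\le N$, which gives the lower bound.
\end{proof}

\subsection{Error Exponents}

All objects share the same bootstrap weights, so we condition on them. Write $P_W$ for probability given the weights. To treat both samples together, we give the original sample weights $W_i\equiv1$ and put $C_W=C$. For the bootstrap sample we put $C_W=C^*$.

\begin{lemma}\label{ld}
We have $0<2C^*<C$. As $I\to\infty$, both $P_W(w_{12}\le0)$ and $P_W(w_{12}<0)$ equal $\exp\{-I(C_W+o_p(1))\}$.
\end{lemma}
\begin{proof}
The empirical law of the bootstrap weights has mean one and converges in probability to Poisson$(1)$. As $\log\cosh$ is Lipschitz, (F3) gives
\begin{align*}
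\frac1I\log E_We^{-tw_{12}}&=\frac1I\sum_i\log\cosh(\theta_0/2-tW_i)-C\\
&\overset{p}{\to}\varphi(t):=E\log\cosh(\theta_0/2-tW)-C.
\end{align*}
The same holds for the original sample with $W\equiv1$. The function $\varphi$ is finite, smooth and convex, with $\varphi(0)=0$, $\varphi'(0)<0$ and $\varphi'(\infty)=1$. Its Legendre transform is thus nondecreasing on $[0,\infty)$ and continuous at $0$, where it equals $-\min\varphi=C_W>0$. By the G\"artner--Ellis theorem (Dembo \& Zeitouni, 1998, Theorem 2.3.6), this transform is the large deviation rate function of $-w_{12}/I$. Applying the theorem along almost surely convergent subsequences gives both exponents.

It remains to show that $C^*<C/2$. Put $\vartheta=\theta_0/2$, and let $z$ minimize the convex function $E\log\cosh\{\vartheta(1-zW)\}$. Since $E[Wf(W)]=Ef(W+1)$, its derivative is $\vartheta E\tanh\{\vartheta(zW+z-1)\}$. This is negative at $0$. It is positive at $4/7$, because for $x=\vartheta/7$,
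\begin{align*}
e\,E\tanh\{x(4W-3)\}&\ge-\tanh3x+\tanh x+(e-2)\tanh3x\\
&\ge(e-8/3)\tanh3x>0.
\end{align*}
Hence $0<z<4/7$. Let $U=(1-zW)^2$. The Poisson moments $1,2,5,15$ give $EU=1-2z+2z^2\ge1/2$ and
\[
2(EU)^2-E[U^2]=(1-2z)^2+z^3(4-7z)>0.
\]
By the Cauchy--Schwarz inequality, for every $r>0$,
\[
E\frac{U}{U+r}\ge\frac{(EU)^2}{E[U^2]+rEU}>\frac12\cdot\frac1{1+r}.
\]
Euler's product for $\cosh$ provides constants $c_n>0$ such that, for all $U\ge0$,
\[
\log\cosh(\vartheta\sqrt U)=\sum_n\log(1+U/c_n)=\sum_n\int_{c_n}^\infty\frac{U}{U+r}\,\frac{dr}r.
\]
Therefore $E\log\cosh(\vartheta\sqrt U)>\frac12\log\cosh\vartheta=C/2$, as required.
\end{proof}

\subsection{Asymptotic Distribution of $\hat\theta$ and $\hat\theta^*$}

We first show that, in either sample,
\begin{equation}\label{dich}
G/s\overset{p}{\to}0\ \text{ if }\lambda<2C_W,\qquad G/s\overset{p}{\to}\infty\ \text{ if }\lambda>2C_W.
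\end{equation}
If $\lambda=0$, then $G=0$ with probability tending to one by Lemma \ref{easy}. So let $\lambda>0$, in which case $s=\tO(\sqrt J)$. Since $u_g\le u_1$,
\begin{equation}\label{EN}
E_WN\le(I+1)J\sum_g\min\{P_W(w_{12}\le0),Iu_g\}.
\end{equation}

Suppose $\lambda<2C_W$. Splitting the sum at $g=I^2$ and using Lemma \ref{ld} gives $E_WN\le J^{1-C_W/\lambda+o_p(1)}$. The limiting exponent is below $1/2$, so $G=o_p(\sqrt J)$ by Lemma \ref{gain}.

Suppose $\lambda>2C_W$. There is an $\epsilon>0$ such that $P_W(w_{12}<0)\ge J^{-1/2+\epsilon}$ with probability tending to one. This follows from Lemma \ref{ld} if $I\to\infty$, and from $P_W(w_{12}<0)\ge u_1^I$ if $I$ is bounded. By (F1), the $\lfloor J/2\rfloor$ margins in $N_1$ are i.i.d.\ given the weights. Hence $N_1\ge J^{1/2+\epsilon}/4$ with probability tending to one. Equation \eqref{EN} also gives $N=O_p(I^2J)$. Lemma \ref{gain} now proves \eqref{dich}.

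By \eqref{lik}, $\hat\theta$ solves $I\kappa(\theta)=S(\pi_0)-G$, truncated to $\Theta$. So (F2) and Taylor's theorem give
\[
s(\hat\theta-\theta_0)=Y(\pi_0)+o_p(1)\quad\text{if }G/s\overset{p}{\to}0,
\]
and monotonicity of $\kappa$ gives $s(\hat\theta-\theta_0)\overset{p}{\to}\infty$ if $G/s\overset{p}{\to}\infty$. This proves (iii). The same statements hold with stars, since $Y^*(\pi_0)-Y(\pi_0)$ has second moment at most one.

If $\lambda>2C^*$, the conditional probability of $\hat\theta^*\le\theta_0$ therefore tends to zero in probability, which proves (ii). If $\lambda<2C^*$, then $s(\hat\theta^*-\hat\theta)=Y^*(\pi_0)-Y(\pi_0)+o_p(1)$. The right side is a normalized bootstrap mean of $I\to\infty$ standardized variables with bounded fourth moments. Lyapunov's theorem, applied given the data, yields its normal limit, and (i) follows using (iii). Finally, summing \eqref{margin} over pairs bounds the failure probability in (iv) by $KJe^{-IC}\to0$. \qed

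\section{Asymptotic Posterior Validity}

We now show that the posterior has no such threshold. Give $\theta$ a fixed prior density that is continuous and positive on $\Theta$. Independently, give $p$ any exchangeable prior on $[a,b]^J$ under which its coordinates are distinct, such as the uniform prior. The consensus ranking is then uniform a priori and independent of $q$. Given $(\theta,q)$, its posterior is
\[
\mu_{\theta,q}(\pi)=\exp\{-\theta H(\pi)+R_q(\pi)-F(\theta,q)\},
\]
where $F(\theta,q)$ is the logarithm of the normalizing sum. With the consensus ranking averaged out, the log-likelihood ratio of $\theta$ to $\theta_0$ is
\[
\ell_q(\theta)=-(\theta-\theta_0)S(\pi_0)-I\log\{\psi(\theta)/\psi(\theta_0)\}+F(\theta,q)-F(\theta_0,q).
\]
If $q$ is constant, then $R_q=0$ and we write $\mu_\theta$, $F(\theta)$ and $\ell(\theta)$. These are the quantities obtained from the rankings alone.

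Let $q_0$ be the sorted true qualities, and let $\bar P_\theta$ be the law of the data under $(\theta,q_0)$ with a uniformly random consensus ranking. Call a statistic \emph{invariant} if relabeling the objects leaves it unchanged. An invariant statistic has the same law under $\bar P_\theta$ as under any fixed consensus ranking. Both $\ell_q$ and $F''(\theta_0)=\Var_{\mu_{\theta_0}}S(\pi)$ are invariant. Define
\[
\cI=s^2-\operatorname{median}F''(\theta_0),\qquad\Delta=\ell'(\theta_0)/\sqrt{\cI},\qquad\theta_t=\theta_0+t/\sqrt{\cI}.
\]
The number $\cI$ is deterministic, and none of the procedures below needs to know it.

\begin{theorem}
Let $I\ge2$ and $IJ\to\infty$. Then $\liminf\cI/s^2>0$, $1-KIe^{-IC}\le\cI/s^2\le1$, and $\Delta\overset{d}{\to}N(0,1)$. The following hold for the full posterior and for the posterior given the rankings alone.
\begin{enumerate}
\item[(i)] The total variation distance between the posterior of $\sqrt{\cI}(\theta-\theta_0)$ and $N(\Delta,1)$ tends to zero in probability. The coverage of the equal-tailed $1-\alpha$ credible interval tends to $1-\alpha$.
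\item[(ii)] The posterior median is efficient. That is, let $\omega$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$, and let $Z\sim N(0,1)$. Every estimator $\check\theta$, even one that knows $q_0$, satisfies
\[
\sup_{\mathcal T\subset\mathbb R\text{ finite}}\liminf\ \max_{t\in\mathcal T,\,\pi}E_{\theta_t,\pi,q_0}\,\omega\big(\sqrt{\cI}(\check\theta-\theta_t)\big)\ge E\omega(Z),
\]
and the posterior median attains equality.
\end{enumerate}
\end{theorem}

Two judges thus achieve the same rate, $(IJ)^{-1/2}$, as they would if the consensus ranking were known. The fraction of information lost is exponentially small in $I$. With one judge, $\ell$ is identically zero.

For discrete parameters, we require that a credible set be relabeled when the objects are. We also randomize it so that its posterior probability is exactly $1-\alpha$. Enlarging the set to avoid randomization can only raise its coverage. By a \emph{$k$-feature} of a ranking we mean either the set of its first $k$ objects or the object in position $k$.

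\begin{theorem}
Let $I\ge2$ and $IJ\to\infty$.
\begin{enumerate}
\item[(i)] Given the rankings alone, the highest posterior probability set for the whole consensus ranking has coverage tending to $1-\alpha$.
\item[(ii)] Given the rankings alone, any credible set for a $k$-feature has coverage tending to $1-\alpha$, for any sequence $k=k(I,J)$.
\item[(iii)] Under the full posterior, the absolute coverage error of credible sets for $k$-features, averaged over $k=1,\dots,J$, tends to zero.
\end{enumerate}
\end{theorem}

If $D_k$ is the set in (ii) for the object in position $k$, then $\{k:j\in D_k\}$ is a confidence set for the rank of object $j$, with coverage tending to $1-\alpha$ for every $j$.

The main work is the case $\lambda>0$, which we assume in Sections 4.1 and 4.2.

\subsection{Cuts of Posterior Rankings}

A ranking is \emph{cut} at $m$ if its first $m$ objects are $\{1,\dots,m\}$. Equivalently, the number $c_m(\pi)$ of inversions $j\le m<k$ is zero. We show that independent posterior draws are often cut at the same place.

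Call $m$ \emph{clean} if $w_{jk}\ge\delta I$ whenever $j\le m<k$. Put $h=\lceil\log^2J\rceil$. Let $\mathcal G$ be the event that no judge inverts a pair of gap greater than $h$, and that every $h^2$ consecutive integers in $\{1,\dots,J-1\}$ include a clean one.

\begin{lemma}
$P(\mathcal G)\to1$.
\end{lemma}
\begin{proof}
The first requirement fails with probability at most $KIJe^{-\gamma h}\to0$. Next, each $m$ is clean with probability at least $\gamma$. For large $I$ this follows from \eqref{margin}, since $\sum_gg\min\{e^{-\delta^2I/2},Iu_g\}\to0$. For the finitely many remaining $I$, all judges are cut at $m$ with probability at least $\prod_r(1-e^{-r\theta_0})^I$, by (F1).

Under the first requirement, $m$ is clean as soon as the defining inequality holds for pairs within $(m-h,m+h]$. By (F1), these local events are independent for points $2h$ apart. So the first requirement holds while the second fails with probability at most $J(1-\gamma)^{h/2}\to0$.
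\end{proof}

Draw $\pi^1,\pi^2,\pi^3$ independently from $\mu_{\theta,q}$. The points where all three are cut divide the objects into intervals, which we call \emph{blocks}. Let $L$ be the largest block length.

\begin{lemma}\label{blocks}
There is a deterministic $L_0=O(h^3)$ such that, on $\mathcal G$ and for all $\theta\in\Theta$ and $q\in Q$, the probability of $L>L_0$ given the data is at most $KJe^{-\gamma h}$.
\end{lemma}
\begin{proof}
Fix a constant $n_0$ such that $M\Lambda\sqrt n\le\theta_-\delta n/2$ for $n>n_0$. Call $m$ \emph{calm} if $M(\eta_{m+n_0}-\eta_{m-n_0})\le\theta_-\delta/2$. Since $\sum_m(\eta_{m+n_0}-\eta_{m-n_0})\le2n_0\Lambda$, at most $K$ points are not calm.

Let $m$ be clean and calm. Condition on the orders of $\{1,\dots,m\}$ and $\{m+1,\dots,J\}$, and let $\pi^\circ$ be the ranking with these orders that is cut at $m$. If $c_m(\pi)=n\ge1$, then $H(\pi)-H(\pi^\circ)\ge\delta In$. Moreover, $\pi$ and $\pi^\circ$ have the same set of first $r$ objects whenever $|r-m|\ge n$. Lemma \ref{ratings} thus gives
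\[
|R_q(\pi)-R_q(\pi^\circ)|\le IM\sqrt n\,(\eta_{m+n}-\eta_{m-n})\le\theta_-\delta In/2.
\]
Hence $\mu_{\theta,q}(\pi)\le e^{-\gamma n}\mu_{\theta,q}(\pi^\circ)$. Summing over shuffles by (F1),
\begin{equation}\label{cut}
\mu_{\theta,q}(c_m=0\mid\text{orders})\ge\gamma,\qquad\mu_{\theta,q}(c_m\ge n\mid\text{orders})\le Ke^{-\gamma n}.
\end{equation}

Choose $0=m_0<m_1<\dots<m_{\mathrm{last}}=J$, with clean and calm interior points and with spacings between $h^2$ and $Kh^2$. Let $A_k$ be the event that none of the three draws has an inversion $j\le m_k<j'\le m_{k+1}$. The events $A_1,\dots,A_{k-1}$ depend only on the three orders of $\{1,\dots,m_k\}$. By \eqref{cut}, $A_k$ has probability at least $\gamma$ given these orders. So, except with probability $KJe^{-\gamma h}$, one of every $h$ consecutive events $A_k$ occurs, and $c_{m_k}<h^2$ for all $k$ in all three draws.

In that case, $A_k$ implies that all three draws are cut at $m_k$. Otherwise, some draw places an object $j'>m_{k+1}$ ahead of an object $j\le m_k$. By $A_k$, every object in $(m_k,m_{k+1}]$ is behind $j$, and hence behind $j'$. This forces $c_{m_{k+1}}\ge h^2$, a contradiction.
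\end{proof}

\subsection{Derivatives of the Integrated Likelihood}

Let $\|\cdot\|_k$ denote total variation distance between the laws of a $k$-feature.

\begin{lemma}\label{deriv}
On $\mathcal G$, uniformly in $\theta\in\Theta$, $q\in Q$ and $k$,
\begin{align}
F'''(\theta)&=\tO(J),&\ell_q(\theta)-\ell(\theta)&=\tO(|\theta-\theta_0|),\label{d1}\\
\|\mu_{\theta,q}-\mu_{\theta_0,q}\|_k&=\tO(|\theta-\theta_0|),&\textstyle\sum_k\|\mu_{\theta,q}-\mu_\theta\|_k&=\tO(1).\label{d2}
\end{align}
\end{lemma}
\begin{proof}
Take three draws from $\mu_{\theta,q'}$, for any $q'\in Q$. On each draw, $H$, $R_q$ and $R_{q'}$ are sums of block contributions. Independently in each block, permute the three restricted rankings uniformly at random. This preserves the blocks and the product of the three probabilities, so it preserves the joint law. Given the original draws, the contributions of different blocks are now independent.

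The contribution of a block $B$ varies between draws by at most $I|B|^2$ for $H$, and by at most $IM|B|(\eta_{\max B}-\eta_{\min B})$ for $R_q$. Let $\bar H$ be the average of $H$ over the three draws. The third cumulant of $H$ equals $\frac92E\{H(\pi^1)-\bar H\}^3$. The block contributions to $H(\pi^1)-\bar H$ are conditionally centered, so their third moments add. Therefore
\[
|F'''(\theta)|\le\tfrac92E\sum_B(I|B|^2)^3\le\tfrac92I^3J\,E[L^5]=\tO(J)
\]
by Lemma \ref{blocks}.

Similarly, $\Cov(f,f')=\frac12E[\{f(\pi^1)-f(\pi^2)\}\{f'(\pi^1)-f'(\pi^2)\}]$, and terms from distinct blocks have mean zero. An indicator $f_k$ of an event about a $k$-feature depends only on the block containing $k$. For large $J$, we obtain
\begin{gather*}
|\Cov(H,R_q)|\le I^2M\Lambda E[L^3]=\tO(1),\qquad|\Cov(f_k,H)|\le IE[L^2]=\tO(1),\\
|\Cov(f_k,R_q)|\le IML_0(\eta_{k+L_0}-\eta_{k-L_0})+J^{-2}.
\end{gather*}

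For $x\in[0,1]$, let $q^x\in Q$ have logits $\eta_1+x(\eta_r-\eta_1)$, so that $R_{q^x}=xR_q$. With covariances taken under $\mu_{\theta,q^x}$,
\begin{gather*}
\partial_x\partial_\theta F(\theta,q^x)=-\Cov(H,R_q),\\
\partial_\theta\mu_{\theta,q^x}(f_k)=-\Cov(f_k,H),\qquad\partial_x\mu_{\theta,q^x}(f_k)=\Cov(f_k,R_q).
\end{gather*}
Integrating proves the remaining claims, since $\sum_k(\eta_{k+L_0}-\eta_{k-L_0})\le2L_0\Lambda$.
\end{proof}

\begin{lemma}\label{conc}
$F''(\theta_0)-\operatorname{median}F''(\theta_0)=o_p(J)$.
\end{lemma}
\begin{proof}
For an interval $B$ of objects, define $F_B(\theta)$ as $F(\theta)$ computed from the rankings restricted to $B$. Suppose no judge inverts a pair in $B$ of gap greater than $h$, and split $B$ into intervals $B'$ and $B''$. A shuffle with $n$ inversions contributes at least $n-(I+1)h^2$ to $H$, and the trivial shuffle contributes zero. By (F1),
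\[
0\le F_B-F_{B'}-F_{B''}\le KIh^2.
\]
Splitting repeatedly gives $F_B=\tO(|B|)$.

Partition the objects into $O(J^{2/3})$ intervals of length $O(J^{1/3})$. Redefine $F_B$ to be zero if some judge inverts a pair in $B$ of gap greater than $h$. The $F_B$ are then independent by (F1), and their sum has variance $\tO(J^{4/3})$. On $\mathcal G$, this sum differs from $F$ by $\tO(J^{2/3})$. So at any deterministic point of $\Theta$, $F$ is within $\tO(J^{2/3})$ of a deterministic number with probability tending to one.

For $\epsilon=J^{-1/9}$, Taylor's theorem and \eqref{d1} give, on $\mathcal G$,
\[
F''(\theta_0)=\epsilon^{-2}\{F(\theta_0+\epsilon)-2F(\theta_0)+F(\theta_0-\epsilon)\}+\tO(\epsilon J).
\]
Hence $F''(\theta_0)$ is within $\tO(J^{8/9})$ of a deterministic number with probability tending to one. Its median lies in the same range.
\end{proof}

\subsection{Local Asymptotic Normality}

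We next prove the claims about $\cI$ and $\Delta$ in Theorem 2, together with the expansion
\begin{equation}\label{lan}
\sup_{q\in Q}\sup_{|t|\le A}\big|\ell_q(\theta_t)-t\Delta+t^2/2\big|\overset{p}{\to}0\quad\text{for each fixed }A.
\end{equation}
We need one variance bound. If $f_{jk}$ depends only on the rankings restricted to $\{j,\dots,k\}$, then (F1) and Minkowski's inequality give
\begin{equation}\label{mink}
\Big(\Var\sum_{j<k}f_{jk}\Big)^{1/2}\le\sum_g\Big\{(2g+1)J\max_jE[f_{j,j+g}^2]\Big\}^{1/2}.
\end{equation}

Under $\bar P_{\theta_0}$, the consensus ranking $\pi$ has conditional law $\mu_{\theta_0}$ given the judges' rankings. Thus $EF''(\theta_0)\le\Var\{S(\pi)-T\}$ for every function $T$ of those rankings. Let $T=\sum_{j<k}(I-|w_{jk}|)/2$, the total number of minority votes. Then $S(\pi)-T$ has the law of $\sum_{j<k}(-w_{jk})^+$ under the true model. Equations \eqref{margin} and \eqref{mink} give $EF''(\theta_0)\le KJI^2e^{-IC}$. The median of a nonnegative variable is at most twice its mean, so $1-KIe^{-IC}\le\cI/s^2\le1$.

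\medskip\noindent\emph{The case $\lambda=0$.} On the event of Lemma \ref{easy}, $0\le F(\theta,q)\le\log\psi(\gamma I)\le KJe^{-\gamma I}$. Each $\mu_{\theta,q}$ therefore puts mass at most $KJe^{-\gamma I}$ away from $\pi_0$. Since $|H|\le IJ^2$, both $F'(\theta_0)$ and $F''(\theta_0)$ tend to zero in probability. So $\cI/s^2\to1$ and $\Delta=Y(\pi_0)+o_p(1)$. Uniformly in $\theta$ and $q$, $\ell_q$ is within $o_p(1)$ of the log-likelihood ratio for known $\pi_0$. Then (F2) gives \eqref{lan}.

\medskip\noindent\emph{The case $\lambda>0$.} By (F2) and Lemmas \ref{deriv} and \ref{conc}, uniformly over $|x|\le J^{-1/10}$,
\begin{equation}\label{quad}
\ell(\theta_0+x)=x\ell'(\theta_0)-\tfrac12x^2\{\cI+o_p(J)\}.
\end{equation}
Under $\bar P_{\theta_0}$, $\ell'(\theta_0)/s$ is the conditional mean of $Y(\pi)$, so its second moment is at most one. Pass to a subsequence on which $\ell'(\theta_0)/s\overset{d}{\to}\xi$ and $\cI/s^2\to\beta$. For fixed $x$, the likelihood ratio $e^{\ell(\theta_0+x/s)}$ has mean one. By Jensen's inequality, its second moment is at most
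\[
\{\psi(\theta_0+2x/s)\psi(\theta_0)/\psi(\theta_0+x/s)^2\}^I=O(1).
\]
Uniform integrability and \eqref{quad} give $Ee^{x\xi-\beta x^2/2}=1$ for all $x$. Hence $\beta\ge0$ and $\xi\sim N(0,\beta)$.

To see that $\beta>0$, consider the invariant statistic $d(\Pi_1,\Pi_2)$. Its variance is at most $KJ$ by \eqref{mink}. Its mean is $D(\theta)=\sum_g2(J-g)u_g(1-u_g)$, and (F3) gives
\begin{equation}\label{slope}
D'(\theta)\le-\gamma J\quad\text{on }\Theta.
\end{equation}
Sum this statistic over $\lfloor I/2\rfloor$ disjoint pairs of judges. By Chebyshev's inequality, the sum tests $\theta_0$ against $\theta_0+x/s$ with error probabilities at most $K/x^2$. If $\beta=0$, however, the likelihood ratio tends to one in $L^1$ for every $x$, which rules out such tests for large $x$. So $\beta>0$ and $\Delta\overset{d}{\to}N(0,1)$. Equations \eqref{quad} and \eqref{d1} now give \eqref{lan}.

\subsection{Posterior Distribution of $\theta$}

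We strengthen \eqref{lan} to
\begin{equation}\label{L1}
\sup_{q\in Q}\int\big|e^{\ell_q(\theta_t)}1\{\theta_t\in\Theta\}-e^{t\Delta-t^2/2}\big|\,dt\overset{p}{\to}0.
\end{equation}
Only large $|t|$ needs attention. If $\lambda=0$, (F2) gives $\ell_q(\theta_t)\le|t|O_p(1)-\gamma t^2+o_p(1)$ on all of $\Theta$, which suffices. If $\lambda>0$, the same bound holds for $|\theta_t-\theta_0|\le J^{-1/10}$, by \eqref{quad} and \eqref{d1}. We handle the rest of $\Theta$ with a test.

The disagreements between $\Pi_1$ and $\Pi_2$ on pairs of gap $g$ form $g+1$ sums, each of at most $J$ independent indicators. By Hoeffding's inequality, each sum deviates from its mean by more than $J^{3/5}$ with probability at most $2e^{-2J^{1/5}}$. We use this for $g\le J^{1/10}$. The expected number of disagreements of larger gap is at most $KJe^{-\gamma J^{1/10}}$. Hence, uniformly on $\Theta$,
\[
\bar P_\theta\big(|d(\Pi_1,\Pi_2)-D(\theta)|>KJ^{4/5}\big)\le Ke^{-\gamma J^{1/10}}.
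\]
Let $\mathcal A$ be the event $|d(\Pi_1,\Pi_2)-D(\theta_0)|\le KJ^{4/5}$, so that $P(\mathcal A)\to1$. If $|\theta-\theta_0|>J^{-1/10}$, then \eqref{slope} gives $|D(\theta)-D(\theta_0)|\ge\gamma J^{9/10}$. For large $J$, it follows that
\[
E[1_{\mathcal A}e^{\ell(\theta)}]=\bar P_\theta(\mathcal A)\le Ke^{-\gamma J^{1/10}}.
\]
By \eqref{d1}, $\sup_qe^{\ell_q}\le e^{\ell+\tO(1)}$ on $\mathcal G$. Integrating over $\theta$ and applying Markov's inequality shows that this region contributes $o_p(1)$ to \eqref{L1}.

The posterior density of $\theta$ is proportional to the prior density times $\int e^{\ell_q(\theta)}\nu(dq)$, where $\nu$ is the posterior of $q$ given $\theta=\theta_0$. For the rankings alone, take $q$ constant. In both cases \eqref{L1} gives the total variation limit in Theorem 2(i). Each posterior quantile of $\sqrt{\cI}(\theta-\theta_0)$ is then $\Delta$ plus the matching standard normal quantile, up to $o_p(1)$. This gives the coverage.

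For (ii), equation \eqref{lan} with $q=q_0$ says that the experiments $\{\bar P_{\theta_t}\}$ are locally asymptotically normal with unit information. The H\'ajek--Le Cam minimax theorem (van der Vaart \& Wellner, 1996, Theorem 3.11.5) gives the stated lower bound with $\bar P_{\theta_t}$ in place of the maximum over $\pi$. A maximum is at least an average, so the bound follows. The posterior median $\tilde\theta$ is invariant, and $\sqrt{\cI}(\tilde\theta-\theta_0)=\Delta+o_p(1)$. By Le Cam's third lemma, $\sqrt{\cI}(\tilde\theta-\theta_t)\overset{d}{\to}N(0,1)$ under $\bar P_{\theta_t}$, and hence under every consensus ranking. This proves Theorem 2. \qed

\subsection{Credible Sets for the Consensus Ranking}

We use the classical link between invariant priors and coverage (Berger, 1985, Chapter 6). A set $D$ that is relabeled with the objects has the same coverage under every consensus ranking, and hence under $\bar P_{\theta_0}$. Its coverage is therefore $E\mu_{\theta_0,q_0}(D)$, or $E\mu_{\theta_0}(D)$ if it uses only the rankings. It suffices to compare the posterior with these two distributions.

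If $\lambda=0$, all of them concentrate on $\pi_0$, and Theorem 3 follows. Let $\lambda>0$. Given the rankings alone, the posterior of $\pi$ is a mixture of the $\mu_\theta$. By Theorem 2, the mixing distribution concentrates within $O_p(1/s)$ of $\theta_0$. The first bound in \eqref{d2} shows that the $\|\cdot\|_k$ distance from the mixture to $\mu_{\theta_0}$ tends to zero in probability, uniformly in $k$. This proves (ii). The full posterior is a mixture of the $\mu_{\theta,q}$, and both bounds in \eqref{d2} give
\[
\frac1J\sum_k\|\mu_{\theta,q}-\mu_{\theta_0,q_0}\|_k=\tO(|\theta-\theta_0|+1/J).
\]
This proves (iii).

For (i), pass to a subsequence on which $\cI/s^2\to\beta\in(0,1]$, and write $\theta=\theta_0+x/s$. Then $\mu_\theta\propto e^{xY}\mu_{\theta_0}$. By \eqref{lan} and (F2), locally uniformly in $x$,
\begin{equation}\label{mgf}
\log E_{\mu_{\theta_0}}e^{xY}=x\sqrt\beta\,\Delta+(1-\beta)x^2/2+o_p(1).
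\end{equation}
If $\beta=1$, this shows that the second moment of $d\mu_\theta/d\mu_{\theta_0}$ tends to one. The posterior then approaches $\mu_{\theta_0}$ in total variation, which proves (i).

Suppose $\beta<1$, and put $Y'=Y-\Delta/\sqrt\beta$. By \eqref{mgf}, the law of $Y'$ under $\mu_\theta$ approaches
\begin{equation}\label{Yp}
N\big((1-\beta)(x-\Delta/\sqrt\beta),\,1-\beta\big).
\end{equation}
Under the posterior, $x-\Delta/\sqrt\beta$ is asymptotically $N(0,1/\beta)$. So the posterior law of $Y'$ converges in probability to $N(0,(1-\beta)/\beta)$. Under $\bar P_{\theta_0}$, the value of $Y'$ at the true ranking follows \eqref{Yp} with $x=0$, conditionally on the judges' rankings. Since $\Delta\overset{d}{\to}N(0,1)$, its unconditional limit is also $N(0,(1-\beta)/\beta)$.

The posterior probability of $\pi$ decreases strictly in $S(\pi)$. The highest probability set therefore consists of the rankings whose $Y'$ exceeds its posterior $\alpha$ quantile, with randomization at equality. The two limit laws agree and are continuous, so its coverage tends to $1-\alpha$. \qed

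\section{Conclusion}

Resampling judges reverses far more pairwise majorities than sampling them did, and the MLE overfits each reversal. As a result, bootstrap intervals for the consensus strength need about $(\log J)/(2C^*)$ judges, and asymptotic normality of the MLE does not certify them. Averaging over the consensus ranking removes the overfitting. It gives valid and efficient inference on $\theta$, and valid confidence sets for the ranking, from as few as two judges. For these parameters, our results support the Bayesian alternative that Pearce and Erosheva (2022b) proposed.

Several questions remain. We assume that the model is correct, that rankings are complete, and that $\theta_0$ is fixed. Cuts become rare when $\theta_0$ shrinks with $J$, so weak consensus needs a different argument. Theorem 1 does not cover the critical values of $\lambda$. We make no claim about credible intervals for the qualities $p_j$, where the prior may matter much more. Finally, our results concern the exact posterior and do not address the cost of computing it.

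\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\small
\item Abadie, A., \& Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica, 76}, 1537--1557.
\item Alimohammadi, Y., \& Asgari, K. (2025). Mallows model with learned distance metrics: Sampling and maximum likelihood estimation. arXiv:2507.08108.
\item Basu, R., \& Bhatnagar, N. (2017). Limit theorems for longest monotone subsequences in random Mallows permutations. \emph{Annales de l'Institut Henri Poincar\'e B, 53}, 1934--1951.
\item Berger, J. O. (1985). \emph{Statistical decision theory and Bayesian analysis} (2nd ed.). Springer.
\item Busa-Fekete, R., Fotakis, D., Sz\"or\'enyi, B., \& Zampetakis, M. (2019). Optimal learning of Mallows block model. \emph{Conference on Learning Theory}. arXiv:1906.01009.
\item Caragiannis, I., Procaccia, A. D., \& Shah, N. (2016). When do noisy votes reveal the truth? \emph{ACM Transactions on Economics and Computation, 4}(3).
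\item Dembo, A., \& Zeitouni, O. (1998). \emph{Large deviations techniques and applications} (2nd ed.). Springer.
\item Efron, B. (1979). Bootstrap methods: Another look at the jackknife. \emph{Annals of Statistics, 7}, 1--26.
\item Fligner, M. A., \& Verducci, J. S. (1986). Distance based ranking models. \emph{Journal of the Royal Statistical Society B, 48}, 359--369.
\item Hall, P., \& Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. \emph{Annals of Statistics, 37}, 3929--3959.
\item Le Cam, L., \& Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics, 16}, 483--520.
\item Lin, Z., \& Han, F. (2024). On the failure of the bootstrap for Chatterjee's rank correlation. \emph{Biometrika, 111}. arXiv:2303.14088.
\item Mallows, C. L. (1957). Non-null ranking models. I. \emph{Biometrika, 44}, 114--130.
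\item Mukherjee, S. (2016). Estimation in exponential families on permutations. \emph{Annals of Statistics, 44}, 853--875.
\item Newton, M. A. (1996). Bootstrapping phylogenies: Large deviations and dispersion effects. \emph{Biometrika, 83}, 315--328.
\item Neyman, J., \& Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica, 16}, 1--32.
\item Pearce, M., \& Erosheva, E. A. (2022a). A unified statistical learning model for rankings and scores with application to grant panel review. \emph{Journal of Machine Learning Research, 23}.
\item Pearce, M., \& Erosheva, E. A. (2022b). On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model. arXiv:2206.12365.
\item Pitman, J., \& Tang, W. (2019). Regenerative random permutations of integers. \emph{Annals of Probability, 47}, 1378--1416.
\item Sheffield, S. (2005). Random surfaces. \emph{Ast\'erisque, 304}.
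\item Tang, W. (2019). Mallows ranking models: Maximum likelihood estimate and regeneration. \emph{International Conference on Machine Learning}. arXiv:1808.08507.
\item van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics, 152}, 161--166.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak convergence and empirical processes}. Springer.
\item Vitelli, V., S{\o}rensen, {\O}., Crispino, M., Frigessi, A., \& Arjas, E. (2018). Probabilistic preference learning with the Mallows rank model. \emph{Journal of Machine Learning Research, 18}.
\end{list}

\end{document}
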